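# Sharp minimax estimation of the shape of the volatility function with Gaussian errors and no mixing conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an equally spaced regression model with unknown mean and volatility functions, whose errors are a stationary Gaussian process with unknown spectral measure. The target is the log-volatility, up to an additive constant, on an interior interval. The variance of the usual kernel estimators is proportional to the long-run variance of the squared errors, which may be large or infinite. We construct an estimator for which this factor is replaced, up to an arbitrarily small loss, by $2/\kappa$, where $\kappa>0$ is the proportion of frequencies at which the spectral density is positive. Neither mixing nor ergodicity is assumed. For Sobolev classes of integer order $\beta\ge2$ and means of Hölder order greater than $\beta/(4\beta+2)$, the factor $2/\kappa$ is sharp in the minimax sense. In particular, the minimax risk over all stationary Gaussian errors with prediction variance at least $\tau>0$ is asymptotically Pinsker's risk for independent errors.

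Key Words: heteroscedasticity; long memory; Pinsker constant; spectral measure; volatility

AMS Subject Classification: 62G05, 62G20, 62M15

## 1 Introduction

Variance functions are usually estimated by smoothing squared residuals or squared differences. For independent observations the problem is well understood. Wang *et al.* [17] found the minimax rate when the mean is unknown. For Gaussian data with known mean, Grama and Nussbaum [11] reduced the problem to a white noise model for the log-variance, where the exact minimax risk is that of Pinsker [15].

For a fixed design with $\alpha$-mixing errors $\varepsilon_t$, Vilar-Fernández and Francisco-Fernández [16] studied two local polynomial estimators, one of them due to Fan and Yao [8]. They showed that dependence leaves the bias unchanged and replaces the factor $\mathrm{Var}(\varepsilon_0^2)$ in the variance by
$$d(\varepsilon)=\sum_{j\in\mathbb Z}\mathrm{Cov}(\varepsilon_0^2,\varepsilon_j^2).$$
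For Gaussian errors, $d(\varepsilon)$ equals 2 under independence and is larger under any correlation, positive or negative. It is infinite under strong long memory or in the presence of a periodic component.

In this paper, we ask how much of this loss is unavoidable when the correlation is unknown and subject to no regularity condition. For the shape of the volatility, and for Gaussian errors that cannot be predicted arbitrarily well, the answer is none of it. Independent errors are asymptotically least favourable, constant included.

The closest results known to us impose structure on the dependence. Autoregressive errors are treated by Dahl and Levine [3] and Figueroa-López and Levine [9], and long memory in random designs by Guo and Koul [12] and Kulik and Wichelhaus [13]. Likelihood methods for locally stationary processes are studied by Dahlhaus and Polonik [4]. Butucea *et al.* [2] prove equivalence with white noise for smooth spectra bounded away from zero and infinity. Meynard and Torrésani [14] give an approximate likelihood algorithm for amplitude modulation with an unknown spectral density. Here the spectral measure may have atoms or a singular continuous part, may change with the sample size, and need not be consistently estimable.

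The observations are
$$Y_t=m(x_t)+s(x_t)\varepsilon_t,\qquad x_t=t/n,\quad 1\le t\le n, \tag{1}$$
where $s>0$ and $\{\varepsilon_t\}$ is stationary Gaussian with mean 0 and variance 1. Its spectral measure on $(-\pi,\pi]$ is $\mu$, and $f$ is the density of the absolutely continuous part of $\mu$ with respect to $d\lambda/2\pi$. Put $v=s^2$ and $\theta=\log v$. Fix a compact interval $I\subset(0,1)$ of length $\ell>0$, and write $g^\circ=g-\ell^{-1}\int_Ig$ for any function $g$. We estimate $\theta^\circ$, the logarithm of the volatility relative to its geometric mean. The level of $v$ cannot be estimated in this generality (Remark 3.3).

Section 2 defines the estimators, Section 3 states the results and Section 4 gives examples. The proofs are in the Appendix.

## 2 The estimators

A pilot estimator is corrected by one Newton step, in the manner of Le Cam. The correction uses a mean log-periodogram, as in Davis and Jones [5], and products of normalized Fourier coefficients at different frequencies, which Dwivedi and Subba Rao [6] used to test stationarity. The mean is removed by differencing, as in [17].

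Fourier transforms are written $K^*(u)=\int K(y)e^{iuy}dy$ for functions and $a^*(\omega)=\sum_ta_te^{i\omega t}$ for sequences. Let $h=h_n$ be a bandwidth, $N=nh$, and $K$ a kernel with $K^*$ supported in $(-L,L)$. The construction uses:

- a degree $p$, and constants $\eta,b,B_1>0$;
- positive integers $k,r,Q$, with $k$ dividing $r$;
- a smooth function $0\le\psi\le1$ with compact support in $(0,1)$.

Let $\Delta_t=(Y_t-Y_{t-1})/2$ for $2\le t\le n$ and $\Delta_t=0$ otherwise. For a sequence $z$, put $z^x_t=z_{\lfloor nx\rfloor+t}$.

At resolution $M$, divide $[0,\pi)$ into the *bins* $[\pi j/M,\pi(j+1)/M)$, $0\le j<M$, and define
$$J_j(z)=(2M)^{-1/2}\sum_t\psi^*(-\pi t/M)\,e^{-i\pi jt/M}z_t .$$
The transfer function of this filter is $\psi_j(\lambda)=\sqrt{2M}\,\psi(M\lambda/\pi-j)$, which is supported inside bin $j$.

**The pilot estimator.** With $M=\lceil n^{2/3}\rceil$, let $A(z)=M^{-1}\sum_j|J_j(z)|$. Let $\tilde\theta(x)$ be $2\log A(\Delta^x)$ truncated to $[-B_1,B_1]$. Let $\mathcal P_x$ be the polynomial of degree at most $p$ with $\mathcal P_x(j)=\tilde\theta(x+jh)$ for $0\le j\le p$, and let $\bar{\mathcal P}_x$ be its truncation to $[-B_1-1,B_1+1]$. The locally standardized data are
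$$\tilde X^x_t=b\exp\{-\bar{\mathcal P}_x(t/N)/2\}\,\Delta^x_t .$$

**The final estimator.** When $k$ divides $M$, group the bins into consecutive *blocks* of $k$, and write $l\sim j$ if $l$ and $j$ are in the same block. Put
$$P_j=\frac1k\sum_{l\sim j}|J_l|^2,\qquad W_j=\frac{J_j}{\sqrt{1+P_j}},$$
$$T_M(z)=\frac1M\Big\{\sum_j\log(1+P_j)+\sum_{0<|j-l|\le LM/N}W_j\overline{W_l}\Big\}.$$
This real statistic is averaged over resolutions:
$$T=\frac1Q\sum_{q=1}^QT_{M_q},\qquad M_q=\lceil N\rceil r^q .$$

Let $T'(z)[y]$ be the derivative of $T$ at $z$ in the direction $y$. With $x_0$ the midpoint of $I$, the response of $T$ to a modulation of frequency $\omega$ is estimated by
$$\hat G(\omega)=\tfrac12T'(\tilde X^{x_0})\big[(\cos(\omega t)\tilde X_t^{x_0})_t\big].$$
Let $\chi$ be smooth, with $\chi(y)=0$ for $y\le0$ and $\chi(y)=1/y$ for $y\ge\eta/2$. Define weights $\hat a_t$ by $\hat a^*(\omega)=K^*(N\omega)\chi(\hat G(\omega))$, $|\omega|\le\pi$. The estimator is $\hat\theta_n=\check\theta^{\,\circ}$, where
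$$\check\theta(x)=\frac1N\sum_tK(t/N)\mathcal P_x(t/N)+\sum_t\hat a_t\,T(\tilde X^x_{t+\cdot}). \tag{2}$$

## 3 Theoretical results

Let $|\cdot|$ denote the measure $d\lambda/2\pi$, and put $\kappa_\eta(\mu)=|\{f>\eta\}|$ for $0<\eta<1$. We use the following assumptions.

**A1** $K$ is real and even, $\int K=1$, and $K^*$ is infinitely differentiable with support in $(-L,L)$, where $L\ge1$.

**A2** $|m(x)-m(y)|\le B|x-y|^\alpha$, where $0<\alpha\le1$. The Hölder norm of $\theta$ of order $\gamma\ge1$, which includes the supremum norm, is at most $B$. The degree is $p=\lceil\gamma\rceil-1$.

**A3** For some $0<\delta\le1/12$ and all large $n$, we have $n^\delta\le N\le n^{1-\delta}$ and $h^\gamma+n^{-\alpha}\le\rho_n:=N^{-1/4-\delta}$.

**A4** $\kappa_\eta(\mu)\ge\eta$.

Let $R(K)=\int K^2$ and $\theta_h(x)=h^{-1}\int_0^1K((y-x)/h)\theta(y)dy$.

**Theorem 3.1** *Fix $0<\eta<1$ and assume A1 and A3. The quantities $b,B_1,k,r,Q,\psi$ can be chosen, depending only on $\eta$, $K$ and $B$, so that the following holds uniformly in $x\in I$ and in all $(m,\theta,\mu)$ satisfying A2 and A4:*
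$$\sqrt{nh}\,\big(\hat\theta_n(x)-\theta_h^\circ(x)\big)=S_n(x)+o_{L^2}(1),$$
*where $ES_n(x)=0$ and, for large $n$,*
$$\sigma_n^2(x):=\mathrm{Var}\,S_n(x)\le\frac{2R(K)}{\kappa_\eta(\mu)}+\eta . \tag{3}$$
*Moreover, the Lévy distance between the law of $S_n(x)$ and the normal law with mean 0 and variance $\sigma_n^2(x)$ tends to 0.*

**Remark 3.1** The bias is that of an ordinary kernel smoother. As for the variance, $d(\varepsilon)=2\int f^2d\lambda/2\pi$ if $\mu$ has a square integrable density, and $d(\varepsilon)=\infty$ otherwise. By the Cauchy–Schwarz inequality, $d(\varepsilon)\ge2/|\{f>0\}|$, with equality at a finite value only for densities that are constant on $\{f>0\}$. The gain is not an effect of centring. When $d(\varepsilon)<\infty$, the mean over $I$ of a kernel average of the $\varepsilon_t^2$ has variance $O(1/n)$, so subtracting it leaves the factor $d(\varepsilon)$ in place.

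For the minimax results, fix an integer $\beta\ge2$, constants $B,D>0$, and $\alpha$ with $\beta/(4\beta+2)<\alpha\le1$. For a class $\mathcal E$ of spectral measures, let
$$\mathcal R_n(\mathcal E)=\inf_{\hat\theta}\ \sup_{m,\theta,\mu}\ E\int_I(\hat\theta-\theta^\circ)^2 .$$
The infimum is over all estimators. The supremum is over $\mu\in\mathcal E$, $m$ as in A2, and $\theta$ in the Sobolev class defined by $\|\theta\|_\infty\le B$ and $\int_0^1(\theta^{(\beta)})^2\le D$. Define
$$\kappa(\mathcal E)=\lim_{\eta\downarrow0}\inf_{\mu\in\mathcal E}\kappa_\eta(\mu),\qquad 
\Pi_n(\kappa)=\{(2\beta+1)D\}^{\frac1{2\beta+1}}\Big\{\frac{\beta\ell}{\pi(\beta+1)}\cdot\frac2{\kappa n}\Big\}^{\frac{2\beta}{2\beta+1}} .$$
Thus $\Pi_n(\kappa)$ is Pinsker's risk for $\kappa n$ independent Gaussian observations.

**Theorem 3.2** *If $\kappa(\mathcal E)=\kappa>0$, then $\mathcal R_n(\mathcal E)\le(1+o(1))\Pi_n(\kappa)$. The bound is attained by a sequence of estimators that depends on $\mathcal E$ only through $\kappa$.*

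**Theorem 3.3** *We have $\mathcal R_n(\{\mu\})\ge(1-o(1))\Pi_n(\kappa)$ in each of the following cases:*

*(i) $\kappa=1$, and $\mu$ is absolutely continuous with $\inf f>0$;*

*(ii) $0<\kappa<1$, and $\mu=\mu_\kappa$ has density proportional to $\exp\{-1/(\kappa^2\pi^2-\lambda^2)\}\mathbf 1_{\{|\lambda|<\kappa\pi\}}$.*

**Corollary 3.1** *Fix $0<\tau\le1$. Let $\mathcal E_\tau$ consist of all $\mu$ for which the variance of the error in predicting $\varepsilon_0$ from its whole past is at least $\tau$. Then $\mathcal R_n(\mathcal E_\tau)/\Pi_n(1)\to1$.*

**Remark 3.2** The limit does not depend on $\tau$, and $\mathcal E_1$ contains only independent errors. One sequence of estimators serves for every $\tau$. By Theorem 3.3(i), it is also asymptotically minimax for each known absolutely continuous spectrum whose density is bounded away from zero.

**Remark 3.3** Two restrictions cannot simply be removed. Let $Z,Z_t$ be independent standard normal variables.

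First, $\varepsilon_t=\sqrt\tau Z_t+\sqrt{1-\tau}\,Z$ belongs to $\mathcal E_\tau$. If $m$ and $v$ are constant then, given $Z$, the data are independent with constant mean and variance $\tau v$. So for $\tau<1$ no estimator of the level is consistent throughout $\mathcal E_\tau$.

Second, let $g$ be 1-periodic with $g^2(x)\propto e^{c\cos2\pi x}$, $c\ne0$, and $\int_0^1g^2=1$. Let $U$ be an independent uniform variable on $[0,1]$. Then $\varepsilon_t=g(t/n+U)Z_t$ is a stationary non-Gaussian white noise. With these errors and $s=1$, the data are a mixture of Gaussian models with $s=g(\cdot+u)$. So, without Gaussianity, spectral conditions alone do not allow uniformly consistent estimation of the shape.

## 4 Examples

**Autoregressive errors.** For Gaussian AR(1) errors with coefficient $\rho$, $d(\varepsilon)=2(1+\rho^2)/(1-\rho^2)$. At the values $\rho=\pm0.9$ simulated in [16], this is about 19, whereas the optimal factor is 2.

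**Long memory.** For fractionally integrated noise with memory parameter $1/4<d<1/2$, an average of $N$ consecutive squared errors has variance of order $N^{4d-2}$. The spectral density is bounded away from zero, so the exact minimax risk is nevertheless asymptotic to $\Pi_n(1)$.

**Arbitrary contamination.** The class $\{\mu:\mu\ge\mu_\kappa/2\}$ describes band-limited noise plus any independent stationary Gaussian process of the same variance. The latter may have infinitely many periodic components, with periods depending on $n$. By Theorems 3.2 and 3.3, the minimax risk is asymptotic to $\Pi_n(\kappa)$.

These statements are asymptotic. The tuning constants given by the proof are large, and we make no claim about samples of moderate size.

## A Appendix: Proofs

We write $V=O_L(c_n)$ if $\|V\|_q\le C_qc_n$ for every finite $q$, uniformly in the parameters. For $w>1$, let
$$\|z\|_{(w)}^2=N^{-1}\sum_t(1+|t|/N)^{-w}|z_t|^2 .$$
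Shifting $z$ by $t$ multiplies this norm by at most $(1+|t|/N)^{w/2}$. Constants $C$ may depend on $w$ and on the tuning quantities unless stated otherwise.

The Marcinkiewicz–Zygmund inequality gives, for independent centred variables and $q\ge2$,
$$\Big\|\sum V_j\Big\|_q\le C_q\Big(\sum\|V_j\|_q^2\Big)^{1/2}. \tag{4}$$
By splitting the sum, (4) also holds when the range of dependence is bounded.

Write $T_M=\Phi(J)/M$, and let $\Phi_j=\partial\Phi/\partial J_j$ be the Wirtinger derivative. Then
$$T_M'(z)[y]=\frac2M\,\mathrm{Re}\sum_j\Phi_jJ_j(y). \tag{5}$$

**Proposition A.1** *For every $w>1$ and every $M$,*
$$M^{-1}\sum_j|J_j(z)|^2\le CM^{-1}\sum_t(1+|t|/M)^{-w}|z_t|^2 . \tag{6}$$
*Moreover, $|T'(z)[y]|\le C\|y\|_{(w)}$ and $|T''(z)[y,\tilde y]|\le C\|y\|_{(w)}\|\tilde y\|_{(w)}$.*

**Proof.** The $J_j(z)$ are coordinates of the unitary discrete Fourier transform of the $2M$-periodization of $\psi^*(-\pi t/M)z_t$. Parseval's identity, the Cauchy–Schwarz inequality and the rapid decay of $\psi^*$ give (6).

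As functions of a block, $W_j$ is bounded, and both $W_j$ and $\log(1+P_j)$ have bounded first and second derivatives. Since $M_q/N$ is bounded, the $\Phi_j$ are bounded and the Hessian of $\Phi$ is banded with bounded entries. Now apply (6). ∎

In Propositions A.2–A.4, $X_t=\int e^{i\lambda t}Z(d\lambda)$ is any centred stationary Gaussian process with variance at most $C_0$. Its spectral measure is $\nu$, with absolutely continuous density $f_X$. We have
$$J_j(X_{t+\cdot})=\int e^{i\lambda t}\psi_j(\lambda)Z(d\lambda).$$
At a given resolution the $\psi_j$ have disjoint supports in $(0,\pi)$. Hence these processes are independent, and the law of each is invariant under multiplication by a complex number of modulus one. We call this *phase invariance*. In particular $J_j(X)=\sigma_jU_j$, where $\sigma_j^2=\int\psi_j^2d\nu$ and the $U_j$ are independent standard complex normal variables.

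**Proposition A.2**

*(a) $T(X)-ET(X)=O_L(N^{-1/2})$.*

*(b) If $\varphi_t=(t/N)^a\cos(\omega t+c)$, with a fixed integer $a\ge0$ and $|\omega|\le L/N$, then $T'(X)[\varphi X]$ differs from its mean by $O_L(N^{-1/2})$.*

*(c) For every deterministic real sequence $\varphi$, both $\mathrm{Var}\,T'(X)[\varphi X]$ and $E(T'(X)[\varphi])^2$ are at most $C\|\varphi\|_{(w)}^2/N$.*

**Proof.** It suffices to treat one $T_M$. Write $X=\sum_lX^{(l)}$, where the independent components $X^{(l)}$ carry bin $l$ and its reflection. The frequency $\pi$ is assigned to the last component.

(a) When $EP_j>0$, the ratio $P_j/EP_j$ is a convex combination of the $|U_l|^2$, $l\sim j$. Hence
$$|\log(1+P_j)-\log(1+EP_j)|\le\max_{l\sim j}\big|\log|U_l|^2\big|. \tag{7}$$
The other terms of $T_M$ are bounded, so (4) applies.

(b) The transfer function of $X\mapsto J_j(\varphi X)$ is a combination of the derivatives $\psi_j^{(a)}(\lambda\pm\omega)$. So the terms of (5) have a bounded range of dependence. Their $L^q$ norms are at most $C\|J_j(\varphi X)\|_2$. Apply (4) and (6).

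(c) Each $\Phi_j$ is bounded. It is odd in $X$, hence centred, and it depends only on the components with $|l-j|\le d_0$, for a constant $d_0$. The second bound follows from (4) and (6).

For the first, let $F=\sum_j\Phi_jJ_j(\varphi X)$, and obtain $F_l$ by replacing $X^{(l)}$ with an independent copy. The $\Phi_j$ with $|j-l|>d_0$ are unchanged and independent of both copies. Conditioning on the copies for these terms gives
$$E|F-F_l|^2\le C\sum_{|j-l|\le d_0}E|J_j(\varphi X)|^2+C\sum_jE|J_j(\varphi X^{(l)})|^2 .$$
The Efron–Stein inequality [7], $\mathrm{Var}\,F\le\frac12\sum_lE|F-F_l|^2$, yields $\mathrm{Var}\,F\le C\sum_jE|J_j(\varphi X)|^2$. Apply (6). ∎

Let $\langle\cdot\rangle$ denote the average over $[0,\pi)$. For $q\ge0$, let $f_q$ equal $2M_q\nu(\mathcal B)$ on each bin $\mathcal B$ of resolution $M_q$. Then $(f_q)$ is a martingale with $\langle f_q\rangle\le2C_0$, and $f_q$ dominates the bin averages of $f_X$. Put
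$$\kappa^{(q)}=\Big\langle\frac{f_{q-1}}{2+f_{q-1}}\Big\rangle,\qquad 
\bar\kappa=\frac1Q\sum_{q=1}^Q\kappa^{(q)}\ \ge\ \Big\langle\frac{f_X}{2+f_X}\Big\rangle, \tag{8}$$
where the inequality is Jensen's. The next two propositions show that $\bar\kappa$ bounds the response of $T$ from below and its noise from above.

Let $g_t=\frac12E[X_t\,\partial_tT(X)]$, where $\partial_t$ is the derivative in the $t$th coordinate, and let $G=g^*$. The sequence $g$ decays rapidly. Time reversal conjugates each $J_j$, so it preserves $T$, and it also preserves the law of $X$. Hence $g$ is even and
$$G(\omega)=\tfrac12E\,T'(X)[(\cos(\omega t)X_t)_t].$$

**Proposition A.3** *For each $\eta_0>0$ there are $\zeta=\zeta(\eta_0)\in(0,\eta_0]$ and $Q_0=Q_0(\eta_0,C_0)$ with the following property. If*
$$\int_0^1(1-\psi)\le\zeta,\qquad k\ge\zeta^{-2},\qquad r\ge2+2\|\psi'\|_\infty/\zeta,\qquad Q\ge Q_0,$$
*then $G(\omega)\ge\bar\kappa-\eta_0$ for $|\omega|\le L/N$ and all large $n$, uniformly in $\nu$.*

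**Proof.** *Step 1: the response is essentially a sum of nonnegative terms.* Fix $M=M_q$. By (5), the response of $T_M$ is
$$G_M(\omega)=\tfrac12\mathrm{Re}\{H(\omega)+H(-\omega)\},\qquad 
H(\omega)=\frac1M\sum_jE[\Phi_jJ_j^\omega],$$
where $J_j^\omega=\int\psi_j(\lambda+\omega)Z(d\lambda)$. Call $j$ an *edge* index if it is within $LM/N+2$ of $0$ or $M$. There are boundedly many of these, and $\|J_j^\omega\|_2\le\sqrt{2MC_0}$, so they contribute $O(M^{-1/2})$.

For any other $j$, Gaussian regression gives
$$E[J_j^\omega\mid J]=\sum_{l:\,\sigma_l>0}c_{jl}J_l/\sigma_l^2,\qquad 
c_{jl}=\int\psi_j(\lambda+\omega)\psi_l(\lambda)\,\nu(d\lambda)\ge0 .$$
For each $j$, at most two $c_{jl}$ are nonzero, and they have $|j-l|\le LM/N$.

With $\phi_j=(1+P_j)^{-1/2}$, differentiation gives
$$\Phi_j=\sum_{|c-j|\le LM/N}\phi_j\phi_c\bar J_c-\frac{\phi_j^2\bar J_j}{2k}\sum_{0<|a-c|\le LM/N}(\mathbf 1_{a\sim j}+\mathbf 1_{c\sim j})W_a\overline{W_c}.$$
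Multiply by $J_l$ and average over the phases. In the first sum only $c=l$ survives. In the second only $(a,c)=(j,l)$ survives, and only if $l\ne j$. Thus $E[\Phi_jJ_l]$ is real, and
$$E[\Phi_jJ_j^\omega]\ge\sum_lc_{jl}e_{jl},\qquad 
e_{jl}=E\big[\phi_j\phi_l|U_l|^2(1-|W_j|^2/k)\big]. \tag{9}$$
Since $|W_j|^2\le k$, the integrand defining $e_{jl}$ is nonnegative. Any terms of (9) may therefore be discarded.

*Step 2: at most resolutions the spectrum is nearly flat on most blocks.* This is an energy increment argument, as in regularity lemmas. Let $F_q=1+f_q$. The martingale property and $F_q\ge1$ give
$$\big\langle\sqrt{F_{q-1}}-\sqrt{F_{q+1}}\big\rangle
=\Big\langle\frac{(\sqrt{F_{q+1}}-\sqrt{F_{q-1}})^2}{2\sqrt{F_{q-1}}}\Big\rangle
\ge\tfrac12\Big\langle\big(\sqrt{F_{q+1}/F_{q-1}}-1\big)^2\Big\rangle .$$
The left sides sum to at most $2\sqrt{1+2C_0}$. Since $\langle F_{q+1}/F_{q-1}\rangle=1$, the Cauchy–Schwarz inequality yields
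$$\frac1Q\sum_{q=1}^Q\big\langle|F_{q+1}/F_{q-1}-1|\big\rangle\le4(1+2C_0)^{1/4}Q^{-1/2}. \tag{10}$$

At resolution $M_q$, let $y_j$ be the value of $f_{q-1}$ on bin $j$. It is constant on blocks because $k$ divides $r$. Let $d_j$ be the average of $|F_{q+1}/F_{q-1}-1|$ over bin $j$. Call $j$ *good* if it is not an edge index, $d_j\le\zeta$ and $k^{-1}\sum_{l\sim j}d_l\le\zeta$. Let $b_q$ be the proportion of indices that are not good. By (10) and Markov's inequality,
$$Q^{-1}\sum_qb_q\le8(1+2C_0)^{1/4}\zeta^{-1}Q^{-1/2}+o(1). \tag{11}$$

*Step 3: the good terms.* Let $\Lambda_{jl}(\omega)=(1-|l-j+M\omega/\pi|)_+$. Bound the integrand of $c_{jl}$ above and below by step functions on the $r$ sub-bins of bin $l$. The conditions on $\psi$ and $r$ give
$$|c_{jl}-y_l\Lambda_{jl}(\omega)|\le(1+y_l)(d_l+3\zeta),\qquad 
|\sigma_l^2-y_l|\le(1+y_l)(d_l+3\zeta). \tag{12}$$
For good $j$ it follows that
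$$E|P_j-y_j|\le4\zeta(1+y_j)+y_jk^{-1/2}\le5\zeta(1+y_j).$$
So, as $\zeta\to0$, we have $(1+P_j)/(1+y_j)\to1$ and $|W_j|^2/k\to0$ in probability, uniformly in all other quantities. For good $j$ and $l$, Fatou's lemma gives
$$e_{jl}\ge\frac{1-o_\zeta(1)}{\sqrt{(1+y_j)(1+y_l)}}\ge\frac{2(1-o_\zeta(1))}{2+y_j+y_l}.$$
Combining this with (12),
$$c_{jl}e_{jl}\ge\Lambda_{jl}(\omega)\frac{2y_l}{2+y_j+y_l}-o_\zeta(1).$$
Since $\Lambda_{jl}(-\omega)=\Lambda_{lj}(\omega)$, we obtain
$$G_M(\omega)\ge\frac1M\sum_{j,l\text{ good}}\Lambda_{jl}(\omega)\frac{y_j+y_l}{2+y_j+y_l}-o_\zeta(1)-O(M^{-1/2}).$$
The fraction is at least $y_l/(2+y_l)$. The rows and columns of $\Lambda$ sum to at most 1, and to exactly 1 away from the edges. So the first term is at least $\kappa^{(q)}-2b_q$. Average over $q$, choose $\zeta$ small, and then choose $Q_0$ using (11). ∎

**Proposition A.4** *Let $\mathcal K\ge0$ be even, Lipschitz and supported in $[-L,L]$. If a real summable sequence $c$ satisfies $|c^*(\omega)|\le\mathcal K(N\omega)$ on $[-\pi,\pi]$, then*
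$$N\,\mathrm{Var}\sum_tc_tT(X_{t+\cdot})\le\frac{\bar\kappa}\pi\int\mathcal K^2+\frac{C_1}r,$$
*where $C_1$ depends only on $\mathcal K$, $L$, $k$ and $C_0$.*

**Proof.** In this proof constants depend only on these four quantities. The variance of an average is at most the average of the variances, so we fix $M=M_q\ge rN$. By phase invariance, the stationary processes $V_{jl}(t)=(W_j\overline{W_l})(X_{t+\cdot})$, $j\neq l$, are centred, mutually orthogonal, and orthogonal to the logarithmic part of $T_M$. By (7), that part has variance at most $C/M$. If $\nu_{jl}$ is the spectral measure of $V_{jl}$, then
$$\mathrm{Var}\sum_tc_tT_M(X_{t+\cdot})\le\frac CM+\frac1{M^2}\sum_{0<|j-l|\le LM/N}\int\mathcal K(N\omega)^2\nu_{jl}(d\omega). \tag{13}$$

Let $\lambda_j$ be the left endpoint of the block of $j$, and put $\omega_{jl}=\lambda_j-\lambda_l$. On each block the map $J\mapsto W$ is bounded and Lipschitz, and it commutes with a common phase rotation. The frequencies in a block differ by at most $\pi k/M$. Hence
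$$\int|e^{i\omega}-e^{i\omega_{jl}}|^2\nu_{jl}(d\omega)
=E|e^{-i\omega_{jl}}V_{jl}(1)-V_{jl}(0)|^2\le CM^{-2}(EP_j+EP_l).$$
The mass of $\nu_{jl}$ is $E|W_jW_l|^2\le k^2$, and $\sum_j(EP_j)^{1/2}\le M\sqrt{C_0}$. So replacing $\mathcal K(N\omega)$ by $\mathcal K(N\omega_{jl})$ changes (13) by at most
$$C\cdot\frac1{M^2}\cdot\frac{M^2}N\cdot\frac NM=\frac CM .$$

The weights now depend only on the blocks, and we enlarge the sum to all pairs $j,l$. We have $\sum_{l\sim j}|W_l|^2=kP_j/(1+P_j)$. Using $2yy'\le y^2+y'^2$, the remaining term is at most
$$\frac kM\Big\{\frac1M\sum_jE\Big(\frac{P_j}{1+P_j}\Big)^2\Big\}\sum_{a\in\mathbb Z}\mathcal K\Big(\frac{\pi Nka}M\Big)^2 .$$
Now $(y/(1+y))^2\le y/(2+y)$, and the right side is increasing and concave. Also $\sigma_j^2\le f_q$ on bin $j$. By Jensen's inequality, the expression in braces is at most $\kappa^{(q)}$. The last sum is at most $M(\pi Nk)^{-1}\int\mathcal K^2+C$. Multiply by $N$ and average over $q$. ∎

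**Proof of Theorem 3.1.**

*Step 1: the constants.* Let $\eta_0\le\eta/8$ be small, depending on $\eta$ and $K$ as required in Step 5. The process $\xi_t=(\varepsilon_t-\varepsilon_{t-1})/2$ has variance at most 1, and $f_\xi(\lambda)=\sin^2(\lambda/2)f(\lambda)$. So there is $\eta_1>0$, depending only on $\eta$ and $\eta_0$, with $|\{f_\xi>\eta_1\}|\ge\kappa_\eta(\mu)-\eta_0$. Choose $b$ with $b^2\eta_1/(2+b^2\eta_1)\ge1-\eta_0$, and put
$$A_0=\eta\sqrt{\eta_1}/2,\qquad B_1=B+2|\log A_0|,\qquad C_0=b^2/A_0^2,$$
$$\mathcal K(u)=|K^*(u)|\{1+\min(1,\eta_0/|u|)\}.$$
Choose $\psi$, $k$ and $Q$ as in Proposition A.3. Then choose $r$ as required there, and so large that $C_1/r\le\eta_0$.

Let $\bar A=EA(\xi)=(\sqrt\pi/2)M^{-1}\sum_j\sigma_j$, computed for $\xi$ at the pilot resolution. Each $\sigma_j$ is at least the average over bin $j$ of $\psi(M\lambda/\pi-j)\sqrt{f_\xi(\lambda)}$. Hence
$$1\ge\bar A\ge(\sqrt\pi/2)\sqrt{\eta_1}\,(\eta-2\eta_0)\ge A_0 .$$
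Put $X=b\xi/\bar A$ and $\vartheta=\theta+2\log\bar A$. Then $\mathrm{Var}\,X_0\le C_0$ and $|\vartheta|\le B_1$ on $[0,1]$. By (8) and Proposition A.3,
$$\bar\kappa\ge\kappa_\eta(\mu)-2\eta_0,\qquad 
G(\omega)\ge\bar\kappa-\eta_0\ge\eta/2\quad\text{for }|\omega|\le L/N . \tag{14}$$

*Step 2: the pilot.* Extend $\theta$ to $\mathbb R$ with Hölder norm at most $CB$. For $2\le t\le n$,
$$\Delta_t=s(x_t)\xi_t+\tfrac12\{m(x_t)-m(x_{t-1})\}+\tfrac12\{s(x_t)-s(x_{t-1})\}\varepsilon_{t-1}. \tag{15}$$
For $x$ in a small neighbourhood of $I$, the unobserved indices are at distance of order $n$ from $nx$. They therefore contribute $O_L(1/n)$ to all weighted norms below, once $w$ is large enough.

By (6) and (15), $A(\Delta^x)-s(x)A(\xi^x)=O_L(n^{-1/3}+n^{-\alpha})$. By (4), $A(\xi^x)-\bar A=O_L(n^{-1/3})$. The truncated logarithm is Lipschitz, so $\tilde\theta(x)=\vartheta(x)+O_L(\rho_n)$. Comparing $\mathcal P_x$ with the Taylor polynomial of $\vartheta$ gives
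$$e_t:=\vartheta(x+t/n)-\mathcal P_x(t/N)=e^0_t+\sum_{j=0}^pe^{(j)}(t/N)^j, \tag{16}$$
where $e^0$ is deterministic, $|e^0_t|\le C\rho_n(1+|t|/N)^\gamma$, and $e^{(j)}=O_L(\rho_n)$.

For observed indices,
$$\exp\{[\vartheta(x+t/n)-\bar{\mathcal P}_x(t/N)]/2\}=1+e_t/2+O(e_t^2).$$
Indeed, no truncation occurs if $|e_t|\le1/2$, and the left side is always bounded. The same quantity is also $1+O(|e_t|)$. Since $1/n\le\rho_n^2$, equation (15) gives, for every large $w$,
$$\tilde X^x=X^x+\tfrac12eX^x+\tilde m+u,\qquad\|u\|_{(w)}=O_L(\rho_n^2), \tag{17}$$
where $\tilde m$ is deterministic and $|\tilde m_t|\le Cn^{-\alpha}$. In particular, $\|\tilde X^x-X^x\|_{(w)}=O_L(\rho_n)$.

*Step 3: the weights.* Define $a_t$ by $a^*(\omega)=K^*(N\omega)\chi(G(\omega))$. By (14) and Poisson summation, $(a*g)_t=N^{-1}K(t/N)$.

Every derivative of $y\mapsto\hat G(y/N)$, $|y|\le L$, has the form $\frac12T'(\tilde X^{x_0})[\varphi\tilde X^{x_0}]$, with $\varphi$ as in Proposition A.2(b). By Proposition A.1, with $w$ large in terms of the order of the derivative, replacing $\tilde X^{x_0}$ by $X^{x_0}$ changes it by $O_L(\rho_n)$. By Proposition A.2(b), it is then within $O_L(\rho_n)$ of the corresponding derivative of $G(y/N)$, which is bounded. Repeated integration by parts in the Fourier inversion formula gives, for every $j$,
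$$|a_t|\le C_jN^{-1}(1+|t|/N)^{-j},\qquad 
\hat a_t-a_t=N^{-1}(1+|t|/N)^{-j}O_L(\rho_n). \tag{18}$$
These bounds absorb the polynomial factors caused by shifts in the next step.

*Step 4: linearization.* Write $T_{[t]}(z)=T(z_{t+\cdot})$ and $\bar T=ET(X)$. The second sum in (2) equals $\bar T\sum_t\hat a_t+I_1+I_2+I_3$, where
$$I_1(x)=\sum_ta_t\{T_{[t]}(X^x)-\bar T\},$$
$$I_2(x)=\sum_t(\hat a_t-a_t)\{T_{[t]}(\tilde X^x)-\bar T\},$$
$$I_3(x)=\sum_ta_t\{T_{[t]}(\tilde X^x)-T_{[t]}(X^x)\}.$$
By (18) and Propositions A.1 and A.2(a), $I_2=O_L(\rho_n^2)$. By (17) and Proposition A.1,
$$I_3=\sum_ta_tT_{[t]}'(X^x)\big[\tfrac12eX^x+\tilde m\big]+O_L(\rho_n^2).$$
Apply Proposition A.2(c) to $\tilde m$ and $e^0$. For the polynomial part of (16), take the random coefficients outside by linearity, and apply Proposition A.2(b) and Hölder's inequality. This gives
$$I_3=\sum_t(a*g)_te_t+O_{L^2}(\rho_nN^{-1/2}+\rho_n^2).$$
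The pilot polynomial now cancels against the first sum in (2). Also,
$$N^{-1}\sum_tK(t/N)\vartheta(x+t/n)=\theta_h(x)+2\log\bar A+O(1/N).$$
Therefore
$$\check\theta(x)=\theta_h(x)+\Big\{2\log\bar A+\bar T\sum_t\hat a_t\Big\}+I_1(x)+o_{L^2}(N^{-1/2}).$$
The term in braces does not depend on $x$, so centring removes it. This proves the expansion, with $S_n=\sqrt N\,I_1^\circ$.

*Step 5: variance and normality.* We have $I_1^\circ(x)=\sum_tc_t\{T_{[t]}(X)-\bar T\}$, where
$$c^*(\omega)=a^*(\omega)\Big\{e^{i\omega\lfloor nx\rfloor}-\ell^{-1}\int_Ie^{i\omega\lfloor ny\rfloor}dy\Big\}.$$
The last average has modulus at most $\min\{1,C/(n|\omega|)\}$. Since $h\to0$, (14) gives $(\bar\kappa-\eta_0)|c^*(\omega)|\le\mathcal K(N\omega)$ for large $n$. By Proposition A.4,
$$\sigma_n^2(x)\le\frac{\bar\kappa\,\pi^{-1}\int\mathcal K^2+\eta_0}{(\bar\kappa-\eta_0)^2}.$$
As $\eta_0\to0$, $\pi^{-1}\int\mathcal K^2\to\pi^{-1}\int|K^*|^2=2R(K)$. In view of (14), a small enough $\eta_0$ gives (3).

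Finally, group the terms of $S_n(x)$ according to the bin of resolution $M_0$ that contains their first index. By (7) and (18), this writes $S_n(x)$ as a sum of $\lceil N\rceil$ centred variables, each $O_L(N^{-1/2})$, with a fixed range of dependence. Such sums are asymptotically normal along any sequence of parameters on which their variance has a positive limit (Berk [1]). If the variance tends to 0, they converge to 0. A subsequence argument gives the uniform statement. ∎

**Proof of Theorem 3.2.** Put $\varsigma^2=2\ell/(\kappa n)$ and define $h$ by
$$h^{2\beta+1}=\frac{\varsigma^2\beta}{\pi(\beta+1)(2\beta+1)D}. \tag{19}$$
Then $\Pi_n(\kappa)=(2\beta+1)Dh^{2\beta}$. Sobolev embedding gives A2 with $\gamma=\beta-1/2$ and a larger $B$. Since $N^{-1/4}\asymp h^{\beta/2}$, the conditions on $\beta$ and $\alpha$ give A3. For small $\eta$, A4 holds throughout $\mathcal E$.

Choose $K$ satisfying A1 with $(1-|u|^\beta)_+\le K^*(u)\le1$ and
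$$R(K)\le\frac1{2\pi}\int(1-|u|^\beta)_+^2du+\eta=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}+\eta .$$
Extend $\theta$ beyond $[0,1]$ by its Taylor polynomials of degree $\beta-1$. Including the extension in the integral changes $\theta_h$ on $I$ by $O(1/n)$. Since $|1-K^*(u)|\le|u|^\beta$, Plancherel's identity applied to $\theta^{(\beta)}$ gives $\int_I(\theta_h-\theta)^2\le(1+o(1))Dh^{2\beta}$. Centring does not increase this integral. By Theorem 3.1,
$$E\int_I(\hat\theta_n-\theta^\circ)^2\le Dh^{2\beta}+\frac\ell N\Big\{\frac{2R(K)}{\kappa_\eta(\mu)}+\eta+o(1)\Big\},$$
uniformly over all $\mu$ satisfying A4. Let $\eta=\eta_n\to0$ so slowly that the $o(1)$ term still tends to 0. This choice does not involve $\mathcal E$ except through $\kappa$. By (19), the supremum over $\mathcal E$ is then at most $(1+2\beta+o(1))Dh^{2\beta}$. ∎

For the lower bound, keep $h$ as in (19). In case (i), take $m=0$. In case (ii), let the values $m(x_t)$ be independent $N(0,n^{-4})$ variables, interpolated linearly. This function satisfies A2 except with exponentially small probability. Let $\Gamma$ be the covariance matrix of the errors and $\Theta=\mathrm{diag}(\theta(x_t))$. The data are centred Gaussian with covariance $e^{\Theta/2}\Gamma e^{\Theta/2}$, plus $n^{-4}\mathrm{Id}$ in case (ii).

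**Proposition A.5** *Let $a$ be a smooth function supported in $I$, with $\|a\|_2\le1$ and $\|a^{(j)}\|_2\le C_jh^{-j}$ for all $j$. In the Gaussian model just described, the Fisher information in the direction $a$ is at most $(1+o(1))\kappa n/2$, uniformly in such $a$ and in $\|\theta\|_\infty\le B$.*

**Proof.** Let $a_t=a(x_t)$ and $\Omega=\mathrm{diag}(a_t)\Gamma+\Gamma\,\mathrm{diag}(a_t)$. Put $c_n=0$ in case (i) and $c_n=n^{-4}e^{-B}$ in case (ii). After conjugation by $e^{-\Theta/2}$, the covariance dominates $\Gamma+c_n\mathrm{Id}$ and its derivative is $\Omega/2$. So the information is at most
$$\tfrac18\mathrm{tr}\big[\{(\Gamma+c_n\mathrm{Id})^{-1}\Omega\}^2\big]=\tfrac18\sum_{j,l}(u_j^\top\Omega u_l)^2 .$$
Here $u_1,\dots,u_n\in\mathbb R^n$ have Fourier transforms that are orthonormal in $L^2(F\,d\lambda/2\pi)$, with $F=f+c_n$. In the frequency domain, the form $\Omega$ has kernel $a^*(\lambda-\lambda')\{f(\lambda)+f(\lambda')\}$. Bessel's inequality therefore bounds the information by
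$$\frac18\int|a^*(\omega)|^2\,\Xi(\omega)\frac{d\omega}{2\pi},\qquad 
\Xi(\omega)=\int\frac{\{f(\lambda)+f(\lambda+\omega)\}^2}{F(\lambda)F(\lambda+\omega)}\frac{d\lambda}{2\pi}.$$

We have $\sum a_t^2\le n+C/h$. The sum of squares of the $j$th differences of $(a_t)$ is at most $C_j^2nN^{-2j}$. So the integral of $|a^*|^2$ over $|\omega|>N^{-1/2}$ is smaller than every power of $1/n$. In both cases $\Xi\le Cn^8$. It remains to show that $\Xi(\omega)\le4\kappa+o(1)$ for $|\omega|\le N^{-1/2}$.

In case (i) the integrand is $2+f(\lambda+\omega)/f(\lambda)+f(\lambda)/f(\lambda+\omega)$. Since $1/f$ is bounded and translation is continuous in $L^1$, $\Xi(\omega)\to4$.

In case (ii), $|f'|\le Cf(1+\log^2f)$ where $f>0$, so $|(\log F)'|\le C\log^2n$. Hence $F(\lambda+\omega)/F(\lambda)\to1$ uniformly. The integrand is then at most $4+o(1)$, and it vanishes outside a set of measure $\kappa+o(1)$. ∎

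**Proof of Theorem 3.3.** We use a prior of Pinsker's type and the van Trees inequality [10] in the following form. Suppose that the parameters $z_j$ of a regular model are independent, with smooth compactly supported prior densities of Fisher informations $\mathcal J_j$. Suppose also that the information matrix of the model is at most $\mathcal I\cdot\mathrm{Id}$. Then every estimator of $\sum d_jz_j$ has Bayes risk at least $\sum d_j^2/(\mathcal I+\mathcal J_j)$.

Fix a small $\eta_0>0$. Let $\omega_j=\pi j/\ell$ and $\varphi_j(x)=\sqrt{2/\ell}\,\cos\{\omega_j(x-\min I)\}$. Choose a smooth function $0\le\chi_0\le1$, supported in $I$, so close to 1 in $L^2(I)$ that $\int_I\{(\chi_0\varphi_j)^\circ\}^2\ge1-\eta_0$ for all $j\ge1$. For $j\ge1$ with $h\omega_j<1$, put
$$p_j^2=\frac2{\kappa n}\{(h\omega_j)^{-\beta}-1\},\qquad 
z_j=\sqrt{1-\eta_0}\;p_jZ_j,\qquad 
\theta=\chi_0\sum_jz_j\varphi_j .$$
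The $Z_j$ are independent, with a fixed smooth compactly supported density of mean 0, variance 1 and Fisher information at most $1+\eta_0$.

We first check that the prior concentrates on the Sobolev class. We have
$$\|\theta\|_\infty\le C\sum p_j\le Ch^{(\beta+1)/2}\log(1/h)\to0 .$$
Since $\sum\omega_j^{2\beta-2}p_j^2=O(h^2)$, Leibniz's rule gives
$$\|\theta^{(\beta)}\|_2\le\Big(\sum\omega_j^{2\beta}z_j^2\Big)^{1/2}+O(h).$$
By (19),
$$\sum\omega_j^{2\beta}p_j^2\sim\frac{\varsigma^2}{\pi h^{2\beta+1}}\int_0^1(u^\beta-u^{2\beta})du=D .$$
The sum $\sum\omega_j^{2\beta}z_j^2$ has $O(1/h)$ independent terms, each of size $O(h)$. By Hoeffding's inequality, $\theta$ lies outside the class with probability at most $e^{-c/h}$. Estimators may be truncated to $[-2B,2B]$, so this event and the exceptional event for $m$ contribute $o(h^{2\beta})$ to the Bayes risk.

Proposition A.5 applies to $a=\chi_0\sum c_j\varphi_j$ whenever $\sum c_j^2=1$. So we may take $\mathcal I=(1+o(1))\kappa n/2$. Apply the van Trees inequality to $\theta^\circ(x)$ and integrate over $I$. Up to a factor $1-O(\eta_0)-o(1)$, the Bayes risk is at least
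$$\sum_j\frac1{\kappa n/2+p_j^{-2}}=\frac2{\kappa n}\sum_j\{1-(h\omega_j)^\beta\}\sim\frac{\varsigma^2\beta}{\pi h(\beta+1)}=\Pi_n(\kappa).$$
Let $\eta_0\to0$. ∎

**Proof of Corollary 3.1.** By the Kolmogorov–Szegő formula, the prediction variance is $\exp\int\log f\,d\lambda/2\pi$. Since $\int\log_+f\,d\lambda/2\pi\le1$, every $\mu\in\mathcal E_\tau$ satisfies
$$|\{f\le\eta\}|\le\frac{1+\log(1/\tau)}{\log(1/\eta)} .$$
Hence $\kappa(\mathcal E_\tau)=1$, and Theorem 3.2 gives the upper bound. The class contains independent errors, so Theorem 3.3(i) gives the lower bound. ∎
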